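\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,parskip}
\numberwithin{equation}{section}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Beyond the best reply strategy: short-sighted mean field games and the Maxwell construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best reply strategy (BRS) was proposed by Degond, Herty and Liu, and by Barker in the stochastic case, as the short-horizon limit of a mean field game. For local costs that favour aggregation or segregation the BRS equation can be ill posed. We identify the limit in two such situations. We work on the torus in any dimension, with quadratic control cost and with the short horizon modelled by a large discount rate. The first situation is one population with fixed noise and a bounded cost having a single interval of phase coexistence. For phase-separated initial densities that are bounded above and away from zero, every family of equilibria converges to the solution of a two-phase Stefan problem, obtained from the BRS by the Maxwell construction. The second is the two-population crowd model of Lachapelle and Wolfram, with xenophobia parameter $\lambda>1$ and no terminal costs. The initial groups may be arbitrarily mixed, provided that their total density is smooth and positive. As the horizon and the noise vanish, the equilibria that minimise the potential segregate at once and converge, with a rate, to the noiseless BRS in which $\lambda$ is replaced by $1$.
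\end{abstract}

\subsubsection*{Key words}
Mean field games, best reply strategy, non-monotone local costs, Stefan problem, segregation

\subsubsection*{AMS subject classification}
Primary: 49N80, 35Q89, 35B25; Secondary: 35R35, 91A16.

\section{Introduction}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe large populations whose members optimise against a correct forecast of the crowd. The best reply strategy (BRS) dispenses with the forecast: each agent moves down the gradient of its present cost. Degond, Herty and Liu \cite{DHL} obtained the BRS formally by shortening the horizon of an MFG, and Barker \cite{Ba} extended their derivation to noisy dynamics. Barker also applied it to the crowd model of Lachapelle and Wolfram \cite{LW}, whose costs depend locally on the densities, and left open when the BRS really describes the game.

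Stationary states of the two models were compared in \cite{BDW}. Rigorous limits of the dynamics use a large discount rate in place of a short window. Bertucci, Lasry and Lions \cite{BLL} proved a limit of this kind, and Bardi and Cardaliaguet \cite{BC} obtained the BRS for regularising non-local costs. For minimisers of a potential one can also appeal to the theory of Rossi, Savar\'e, Segatti and Stefanelli \cite{RSSS}, which needs a lower semicontinuous energy.

For a local cost $f(m)$ and unit diffusion, the BRS leads to the equation
\begin{equation}\label{eq:BRS}
\partial_t m=\Delta m+\dv(mDf(m))=\Delta P(m),\qquad P'(s)=1+sf'(s).
\end{equation}
If agents like company enough, then $P$ decreases on some interval. Equation \eqref{eq:BRS} is then ill posed and its energy is not weakly lower semicontinuous. The same happens in the crowd model when the two groups dislike each other enough. Yet the game has equilibria for every horizon. This paper asks what they converge to, and proves three results on the torus in any dimension.

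\begin{itemize}
\item Suppose that $f$ is bounded and that the free energy differs from its convex envelope on a single interval $(a,b)$. Theorem \ref{thm:main} shows that, at fixed noise, \emph{every} family of equilibria with phase-separated data converges to the solution of the Stefan problem $\partial_tm=\Delta P_*(m)$, where $P_*$ is $P$ made constant on $(a,b)$. Any fixed measurable density that is bounded above and away from zero and avoids $(a,b)$ is allowed.

\item Parabolicity of \eqref{eq:BRS} does not by itself force strong convergence to the BRS. In Proposition \ref{prop:cluster} the initial density is uniform and \eqref{eq:BRS} is the heat equation near it. Even so, there are equilibria with arbitrarily short horizons in which the agents form lasting clusters.

\item Consider the crowd model with xenophobia parameter $\lambda>1$ and no terminal costs, started from any mixture with smooth positive total density. Theorem \ref{thm:crowd} shows that its potential-minimising equilibria converge, as the horizon and the noise vanish, to the noiseless BRS for $\lambda=1$.
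\end{itemize}

The closest relative of the first result is the passage from the Cahn--Hilliard equation to the Stefan problem. It was derived formally by Pego \cite{Pe} and proved in one dimension, for well-prepared data, by Bellettini, Bertini, Mariani and Novaga \cite{BBMN} and by Delgadino \cite{De}. Kim, Mellet and Wu \cite{KMW} treat a non-local model in higher dimensions, assuming that the energies converge. Those equations are gradient flows. The game is a forward--backward system with possibly many solutions, and Proposition \ref{prop:cluster} shows that expectations can drive it out of a linearly stable state. Within MFG theory, a sharp interface limit of an Ising game is studied in \cite{FKP} and segregation in \cite{ABC,CV}. Convex relaxation of a cross-diffusion energy in a time-stepping scheme is studied in \cite{DSY}.

Several tools are borrowed. The link between controlled diffusions and Fisher information is classical (see \cite{CGP}). We slide barriers as in \cite{BCN}, use Young measures with compensated compactness in the spirit of \cite{Pl}, and compare dissipations as in \cite{SS}. Two steps carry the proof of Theorem \ref{thm:main}. We show that, at bounded densities and outside a very small set, every equilibrium looks like a stationary pattern on the scale of its horizon. We then use a local energy balance to show that the pure phases lose no energy to the other patterns.

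Section 2 sets up the game and states the main theorem, and Section 3 proves it. Section 4 treats spontaneous clustering and the crowd model. Section 5 lists what remains open, and the Appendix collects three standard facts.

\section{Short-sighted games and the best reply strategy}

\subsection{The discounted game}

An agent moves on $\T^d=\R^d/\mathbb Z^d$ according to $dX=\alpha\,dt+\sqrt{2\nu}\,dB$. Given the density $m$ of the population, it minimises
\[
\E\int_t^\infty e^{-(s-t)/\tau}\Big(\frac12|\alpha_s|^2+\frac1\tau f(m(s,X_s))\Big)ds .
\]
This is the rescaled cost of \cite{Ba}, without terminal cost, when the window has an independent exponential length of mean $\tau$. It is also the scaling of \cite{BC}. In Sections 2 and 3 the noise is fixed, so after rescaling time and $f$ we take $\nu=1$. We write $\tau=\eps^2\le1$.

\begin{defn}
An equilibrium is a pair $(u,m)$ of smooth functions on $(0,\infty)\times\T^d$, with $u$ bounded, $m>0$ and $m(t)\to m_0^\eps$ in $L^2$ as $t\to0$, such that
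\begin{align}
\eps^2\Big(-\partial_tu-\Delta u+\frac12|Du|^2\Big)+u&=f(m),\label{eq:HJB}\\
\partial_tm&=\Delta m+\dv(mDu).\label{eq:FP}
\end{align}
\end{defn}

\subsection{The Maxwell construction and the limit $\eps\to0$}

Set $g(s)=\log s+f(s)$. We make two assumptions on the cost.
\begin{itemize}
\item[\textbf{A}] $f\in C^\infty([0,\infty))$ is bounded.
\item[\textbf{B}] There are $0<a\le b$ with $g(a)=g(b)$ such that $\int_a^s(g-g(a))$ is positive for $a<s<b$ and zero for $s=b$. Moreover $1+sf'(s)\ge c_0>0$ for $s\notin(a,b)$.
\end{itemize}
Assumption \textbf{B} is Maxwell's equal area rule. For example, it holds with $a<b$ for $f(s)=-\kappa s/(1+s)$ and $\kappa>4$, since $g$ then increases, decreases and increases again. The case $a=b$ covers a uniformly parabolic BRS.

Adding a constant to $f$ and $u$, we arrange that $g(a)=0$. We put $L=\sup|f|$ and
\[
\Phi(s)=\int_a^sg,\qquad P(s)=sg(s)-\Phi(s).
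\]
The free energy $\Phi$ is non-negative and vanishes only at $a$ and $b$. The pressure $P$ is that of \eqref{eq:BRS}, and $|P(s)|\le C(1+s)$. Let $\Phi_*,g_*,P_*$ equal $\Phi,g,P$ outside $[a,b]$ and zero on $[a,b]$. Then $\Phi_*$ is the convex envelope of $\Phi$. For $k\ne0$ we denote by $\hat m(k)$ the unique solution $s$ of $g_*(s)=k$.

We call the initial data \emph{phase-separated} if the following holds.
\begin{itemize}
\item[\textbf{C}] The $m_0^\eps$ are probability densities with $M_0^{-1}\le m_0^\eps\le M_0$. As $\eps\to0$ they converge weakly to $m_0$, and
\[
\int\Phi(m_0^\eps)\to E_0:=\int\Phi_*(m_0),\qquad \sup_{|y|\le\eps}\|m_0^\eps(\cdot+y)-m_0^\eps\|_{L^2}\to0 .
\]
\end{itemize}
Let $m_0$ be a density bounded above and away from zero. If $m_0\notin(a,b)$ a.e., then $m_0^\eps=m_0$ satisfies \textbf{C}. Otherwise one obtains such data by replacing $m_0$ on $\{a<m_0<b\}$ with mixtures of the values $a$ and $b$, refined slowly enough as $\eps\to0$.

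Equilibria exist by Proposition \ref{prop:exist}. We write $\mathbf d_1$ for the $1$-Wasserstein distance.

\begin{thm}\label{thm:main}
Assume \textbf{A}--\textbf{C} and let $(u_\eps,m_\eps)$ be any equilibria. Let $\bar m$ be the unique bounded weak solution of
\begin{equation}\label{eq:Stefan}
\partial_t\bar m=\Delta P_*(\bar m),\qquad \bar m(0)=m_0 .
\end{equation}
Then for every $T>0$, as $\eps\to0$,
\[
\sup_{t\le T}\mathbf d_1(m_\eps(t),\bar m(t))\to0 .
\]
On the part of $(0,T)\times\T^d$ where $\bar m\notin[a,b]$, we have $m_\eps\to\bar m$ and $u_\eps\to f(\bar m)$ in $L^1$. On the remaining part, $\dist(m_\eps,\{a,b\})\to0$ in $L^1$.
\end{thm}

\begin{rmk}
If $m_0\le a$ a.e.\ or $m_0\ge b$ a.e., the maximum principle reduces \eqref{eq:Stefan} to \eqref{eq:BRS}. All equilibria then converge to the BRS, although $f$ need not be monotone. If both phases are present, the BRS holds inside each of them and the game supplies an interface law. Across a smooth interface the density jumps from $a$ to $b$, and the normal velocity is the one required by conservation of mass.
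\end{rmk}

\section{Relating the MFG to the Stefan problem}

Throughout this section \textbf{A}--\textbf{C} hold. We write $Q=(0,T)\times\T^d$ and $L^2H^1=L^2(0,T;H^1(\T^d))$. Constants do not depend on $\eps$, and we drop the index $\eps$ where possible.

\subsection{A local energy balance}

For an equilibrium we define
\begin{gather*}
w=u+\log m,\qquad J=mDw,\qquad \xi=\eps Du,\qquad N=\eps^2(|D^2u|+|\partial_tu|),\\
e=\Phi(m)+\tfrac12m|\xi|^2,\qquad \tilde e=e-\eps\,\xi\cdot J,\qquad \Gamma=(w-\eps^2\partial_tu)J+\eps^2D^2u\,J .
\end{gather*}
Equation \eqref{eq:FP} reads $\partial_tm=\dv J$. We also set $G(t)=\int\tilde e$ and $\K(t)=\int m|Dw|^2$. In the \emph{microscopic variables} $(s,y)=(t/\eps^2,x/\eps)$ the system becomes \eqref{eq:HJB}--\eqref{eq:FP} with $\eps=1$, which we regard as posed on $\R^d$.

\begin{lem}\label{lem:u}
We have $|u|\le L$ and $|\xi|\le C$. Moreover $\int_t^{t+\eps^2}\!\int N^r\le C_r\eps^2$ for all $t\ge0$ and $1\le r<\infty$.
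\end{lem}

\begin{proof}
If $\max u(t)>L$ at some time, the maximum principle forces $\max u$ to grow exponentially afterwards, which is impossible. The same applies to $-\min u$. In microscopic variables $v=e^{-u/2}$ solves
\begin{equation}\label{eq:HC}
\partial_sv+\Delta v=\tfrac12(f(m)-u)v .
\end{equation}
Here $v$, $1/v$ and the right-hand side are bounded. Interior estimates bound $v$ in $W^{2,1}_r$ on $(s,s+1)\times B_1(y)$ in terms of these bounds on $(s,s+2)\times B_2(y)$. For $r>d+2$ this also bounds $Dv$.
\end{proof}

\begin{lem}\label{lem:energy}
Every equilibrium satisfies
\begin{equation}\label{eq:local}
\partial_t\tilde e+m|Dw|^2=\dv\Gamma-\eps\sum_{i,j}\partial_{ij}(\xi_iJ_j).
\end{equation}
Moreover $G'=-\K$ and $G\ge0$. Finally, there are times $t_\eps\to0$ such that $\limsup G(t_\eps)\le E_0$ and $\sup_{t\le t_\eps}\|m(t)-m_0^\eps\|_{L^2}\to0$.
\end{lem}

\begin{proof}
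We have $\tilde e=\Phi(m)-\eps^2(\frac12m|Du|^2+Du\cdot Dm)$. Differentiating and using $\partial_tm=\dv J$ gives
\[
\partial_t\tilde e=\partial_tm\Big[g(m)+\eps^2\Big(\partial_tu+\Delta u-\frac12|Du|^2\Big)\Big]-\eps^2\dv(\partial_tm\,Du+\partial_tu\,J).
\]
By \eqref{eq:HJB} the bracket equals $w$. Substituting $\partial_tm=\dv J$ again yields \eqref{eq:local}, and so $G'=-\K$.

Since $e\ge0$ and $\xi$ is bounded, $G\ge-C\eps\sqrt\K$. If $G$ were negative at some time, then $G'\le-G^2/(C\eps)^2$ from that time on, and $G$ would reach $-\infty$ in finite time. Hence $G\ge0$.

For the last claim, write $\|\cdot\|$ for the norm of $L^2(\T^d)$. Let $\tilde m$ be the mollification of $m_0^\eps$ at scale $\eps$, and put $n=m-\tilde m$. By \textbf{C}, the number $\eta=\eps+\|n(0)\|+\eps\|D\tilde m\|$ tends to zero. In the time $s=t/\eps^2$,
\[
\partial_sn=\eps^2\Delta n+\eps\dv(n\xi+\eps D\tilde m)+\eps D\tilde m\cdot\xi+\eps^2\tilde m\Delta u .
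\]
Testing with $n$ gives
\[
\frac{d}{ds}\|n\|^2+\eps^2\|Dn\|^2\le C\big(\eta^{-1}\|n\|^2+\eta^2+\eta\|N\|^2\big).
\]
Lemma \ref{lem:u} with $r=4$ gives $\int_0^\eta\|N\|^2ds\le C\eta^{1/2}$. By Gronwall's lemma,
\[
\sup_{s\le\eta}\|n\|^2+\int_0^\eta\eps^2\|Dn\|^2ds\le C\eta^{3/2}.
\]
So $\eps\|Dm\|\le C\eta^{1/4}$ at some $s\in(0,\eta)$, and we take $t_\eps=\eps^2s$. At this time $G\le\int\Phi(m)+C\eps\|Dm\|$. As $\Phi$ is continuous and subquadratic, the right-hand side is $\int\Phi(m_0^\eps)+o(1)$.
\end{proof}

We now translate time by $t_\eps$, which does not affect the conclusions of Theorem \ref{thm:main}. Thus $m_\eps(0)\rightharpoonup m_0$, $\limsup G(0)\le E_0$ and $\int_0^\infty\K\le C$.

The function $z=e^{w/2}$ satisfies $e^{-L}m\le z^2\le e^Lm$ and $|Dz|^2\le e^Lm|Dw|^2$. It is therefore bounded in $L^\infty L^2\cap L^2H^1\subset L^{2+4/d}(Q)$. By H\"older's inequality and Lemma \ref{lem:u},
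\begin{equation}\label{eq:Lr}
m,\ e,\ J\text{ and }\Gamma\text{ are bounded in }L^r(Q)\text{ for some }r>1 .
\end{equation}

\subsection{Stationary patterns}

\begin{defn}
A pattern of level $k\in\R$ is a function $U\in C^2(\R^d)$ with $|U|\le L$ and
\[
-\Delta U+\tfrac12|DU|^2+U=f(\varrho),\qquad\text{where }\varrho=e^{k-U}.
\]
It is \emph{pure} if $k\ne0$ and $\varrho\equiv\hat m(k)$.
\end{defn}

In terms of $\phi=\sqrt\varrho$ the equation is
\begin{equation}\label{eq:pattern}
2\Delta\phi=\phi\,(g(\phi^2)-k).
\end{equation}
By elliptic estimates, the patterns with level in a compact set form a compact subset of $C^2_{loc}$.

\begin{lem}\label{lem:gap}
\begin{enumerate}
\item[(i)] Every pattern satisfies $\hat m(\min(k,-\delta))\le\varrho\le\hat m(\max(k,\delta))$ for all $\delta>0$. There is $K_0$ such that all patterns with $|k|\ge K_0$ are pure.
\item[(ii)] For each compact $I\subset\R\setminus\{0\}$ there is $\gamma(I)>0$ with the following property. If a pattern has level $k\in I$ and $|\log(\hat m(k)/\varrho)|<\gamma(I)$ at one point, then it is pure.
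\end{enumerate}
\end{lem}

\begin{proof}
(i) A limit of translates of $\phi$ attains the value $\sup\phi$, and another attains $\inf\phi$. So \eqref{eq:pattern} gives $g(\sup\varrho)\le k\le g(\inf\varrho)$, which implies the bounds. It also shows that the pattern is pure whenever $\inf\varrho>b$ or $\sup\varrho<a$. One of these holds for large $|k|$, because $|\log\varrho-k|\le L$.

(ii) Otherwise there are non-pure patterns with levels $k_n\to k\ne0$ and $\phi_n(0)^2\to\hat m(k)$. Suppose that $k>0$. By (i), $\phi_n^2\le\hat m(k_n)$. Compactness and the strong maximum principle then give $\phi_n^2\to\hat m(k)$ locally uniformly.

Fix $k'\in(0,k)$ and set $W(\phi)=\Phi(\phi^2)-k'\phi^2$. By \textbf{B}, the only minimum point of $W$ on $[0,\infty)$ is $\phi_*=\hat m(k')^{1/2}>\sqrt b$. Let $\underline\phi$ minimise $\int_{B_R}2|D\phi|^2+W(\phi)$ with zero boundary values. By truncation we may take $0\le\underline\phi\le\phi_*$. Since $W'$ is locally H\"older continuous, $\underline\phi$ is a classical solution of \eqref{eq:pattern} at level $k'$. Its energy is at most $W(\phi_*)|B_R|+CR^{d-1}$. We can therefore fix $R$ so large that $\max\underline\phi>\sqrt b$.

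For large $n$ we have $k_n>k'$ and $\phi_n>\underline\phi$ on $\bar B_R$. Consider the set of $y$ such that $\phi_n>\underline\phi(\cdot-y)$ on $\bar B_R(y)$. It is open and non-empty. It is also closed. Indeed, a point of contact would be an interior minimum of the difference, whereas twice the Laplacian of the difference there equals $(k'-k_n)\phi_n<0$. So the set is all of $\R^d$, and $\inf\phi_n>\sqrt b$. Hence $\phi_n$ is pure, a contradiction.

If $k<0$, take $k'\in(k,0)$ and minimise with a constant boundary value $\Lambda>\max(\sqrt b,e^{L/2})$. A minimiser takes values in $[\phi_*,\Lambda]$, and its minimum is below $\sqrt a$ for large $R$. Sliding it above $\phi_n$ in the same way gives $\sup\phi_n<\sqrt a$, and again $\phi_n$ is pure.
\end{proof}

Let $\mathcal P$ be the set of all values $(k,U(0),DU(0),|D^2U(0)|)$ taken by patterns. Its intersection with $\{|k|\le K\}$ is compact for every $K$. The exponent in the next lemma matters, because it balances the bound $|Du|^2\le C\eps^{-2}$.

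\begin{lem}\label{lem:reg}
For all $K,\eta>0$, the set of points of $Q$ where
\begin{equation}\label{eq:bad}
|w|\le K\quad\text{and}\quad\dist\big((w,u,\xi,N),\mathcal P\big)\ge\eta
\end{equation}
has measure at most $C_{K,\eta}\,\eps^2$.
\end{lem}

\begin{proof}
We claim that there is $R$ such that, whenever \eqref{eq:bad} holds at a point $(t,x)$ with $t>R\eps^2$,
\[
\int_{t-R\eps^2}^{t+R\eps^2}\int_{B_{R\eps}(x)}m|Dw|^2\ge\frac{\eps^d}{R}.
\]
Integrating over all such points and using $\int_0^\infty\K\le C$ then proves the lemma.

Suppose that the claim fails for every $R=n$. In centred microscopic variables we obtain solutions $(u_n,m_n)$ on $(-n,\infty)\times\R^d$ that satisfy \eqref{eq:bad} at the origin and
\[
\int_{-n}^n\int_{B_n}m_n|Dw_n|^2\le1/n .
\]
The drift in \eqref{eq:FP} is bounded, so the parabolic Harnack inequality and H\"older estimate \cite{AS} apply uniformly. Since $m_n(0,0)$ is bounded, $m_n(-1,\cdot)$ is locally bounded. For a spatial cut-off $\chi$,
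\[
\Big|\frac{d}{ds}\Big(\int\chi^2m_n\Big)^{1/2}\Big|\le\Big(\int|D\chi|^2m_n|Dw_n|^2\Big)^{1/2}.
\]
Hence local masses are bounded on every bounded time interval. A second use of Harnack's inequality bounds $m_n$ locally in $\R\times\R^d$. By the H\"older estimate, and by Schauder estimates for \eqref{eq:HC}, a subsequence satisfies $m_n\to m$ locally uniformly and $u_n\to u$ in $C^{1,2}_{loc}$.

Both $J_n$ and $De^{w_n/2}$ tend to zero in $L^2_{loc}$. So $m$ is independent of $s$, and $me^u$ is independent of $y$. As $m$ is positive at the origin, $u=k(s)-\log m(y)$ for a bounded $C^1$ function $k$. Equation \eqref{eq:HJB} now shows that $k-k'$ is constant, and boundedness forces $k$ to be constant. Thus $u$ is a pattern, which contradicts \eqref{eq:bad}.
\end{proof}

\subsection{The structure of the limit}

We have $\mathbf d_1(m_\eps(t),m_\eps(t'))\le C|t-t'|^{1/2}$. Along a subsequence, $m_\eps$ therefore converges uniformly in $\mathbf d_1$ to a limit, which we call $\bar m$ and have yet to identify. By \eqref{eq:Lr} we may assume that $e,J,\Gamma$ converge weakly to $\bar e,\bar J,\bar\Gamma$, and then also $\tilde e\rightharpoonup\bar e$. Lemma \ref{lem:energy} and the lower semicontinuity of $\iint|J|^2/m$ give
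\begin{gather}
\partial_t\bar m=\dv\bar J,\qquad\partial_t\bar e\le\dv\bar\Gamma,\qquad\bar m(0)=m_0,\label{eq:limloc}\\
\int\bar e(t)+\int_0^t\!\!\int\frac{|\bar J|^2}{\bar m}\le E_0\quad\text{for a.e. }t.\label{eq:limglob}
\end{gather}

We may also assume that $(m,u,\xi,N)$ generates a Young measure. We use the same letters for its variables and write $\av{\cdot}$ for its mean at a point of $Q$. The words ``probability'' and ``almost surely'' refer to this measure. Thus $\bar m=\av m$ and $\bar e=\av e\ge\Phi_*(\bar m)$. By Lemma \ref{lem:reg}, almost surely either $m=0$ or $(w,u,\xi,N)\in\mathcal P$.

Call a state \emph{pure} if $w\in\R\setminus\{0\}$ and $m=\hat m(w)$. By Lemma \ref{lem:gap}(ii), pure states in $\mathcal P$ have $\xi=0$. Let $S\subset Q$ be the set where pure states have positive probability. Define
\[
p=g_*(\bar m),\qquad\mathcal X_k=\bar e-\Phi(\hat m(k))-k\,(\bar m-\hat m(k))\quad(k\ne0),
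\]
with $p=-\infty$ where $\bar m=0$.

\begin{lem}\label{lem:struct}
The following hold up to null subsets of $Q$.
\begin{enumerate}
\item[(i)] On $S$, almost surely $m=\bar m$, $w=p\ne0$ and $\xi=0$.
\item[(ii)] For each compact $I\subset\R\setminus\{0\}$ there is $c>0$ such that $\mathcal X_k\ge c$ outside $S$ for all $k\in I$.
\item[(iii)] If $\psi\in C^1_c(\R\setminus\{0\})$, then $\psi(p)\one_S\in L^2H^1$ and
\begin{equation}\label{eq:grad}
D(\psi(p)\one_S)=\psi'(p)\one_S\,\bar J/\bar m .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
We begin with (ii). Multiplying \eqref{eq:HJB} by $u-c'$, for a constant $|c'|\le L$, and passing to the limit in distributions gives
\[
\av{(u-c')(u-f(m)+\tfrac12|\xi|^2)+|\xi|^2}=0 .
\]
Hence $\av{(u-c')^2}\le C\av{|f(m)-c'|+|\xi|^2}$. We also have
\[
\mathcal X_k=\av{\Phi(m)-\Phi(\hat m(k))-k(m-\hat m(k))+\tfrac12m|\xi|^2}.
\]
This integrand is non-negative. Outside any neighbourhood of $(m,\xi)=(\hat m(k),0)$ it has a positive lower bound, uniformly for $k\in I$. Taking $c'=f(\hat m(k))$, we conclude that
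\begin{equation}\label{eq:coerc}
(m,w,\xi)\to(\hat m(k),k,0)\text{ in probability as }\mathcal X_k\to0,
\end{equation}
uniformly in $k\in I$ and in the point of $Q$. Apply Lemma \ref{lem:gap}(ii) on a compact neighbourhood of $I$ in $\R\setminus\{0\}$. It shows that pure states have positive probability once $\mathcal X_k$ is small enough, which proves (ii).

Now let $\psi$ be as in (iii), let $\gamma=\gamma(\operatorname{supp}\psi)$, and choose $\chi\in C_c^\infty(-\gamma,\gamma)$ equal to $1$ near zero. Put
\[
\zeta=\log(\hat m(w)/m)=u-w+\log\hat m(w),\qquad\Theta=\psi(w)\chi(\zeta).
\]
For the equilibria,
\begin{equation}\label{eq:DTheta}
D\Theta=\psi'(w)\chi(\zeta)J/m+\psi(w)\chi'(\zeta)D\zeta .
\end{equation}
By Lemma \ref{lem:gap}(ii), the states with $\psi(w)\chi'(\zeta)\ne0$ lie at a positive distance from $\mathcal P$. By Lemma \ref{lem:reg}, the last term in \eqref{eq:DTheta} is therefore supported on a set of measure $O(\eps^2)$. Its size is at most $C(\eps^{-1}+\sqrt m|Dw|)$, so it is bounded in $L^2$ and tends to zero in $L^1$. In particular $\Theta$ is bounded in $L^\infty\cap L^2H^1$.

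We apply Proposition \ref{prop:product} to $m$ and to $\tilde e$, and obtain $\av{\Theta m}=\av\Theta\bar m$ and $\av{\Theta e}=\av\Theta\bar e$. Almost surely $\Theta=\psi(w)\one_{\rm pure}$, so
\[
\av{\psi(w)\one_{\rm pure}(\hat m(w)-\bar m)}=0,\qquad\av{\psi(w)\one_{\rm pure}(\Phi(\hat m(w))-\bar e)}=0 .
\]
Let $\psi$ run through a countable dense family. At a.e.\ point of $S$ we find $k\ne0$ with $\bar m=\hat m(k)$ and $\bar e=\Phi(\hat m(k))$. Then $k=p$ and $\mathcal X_k=0$, and \eqref{eq:coerc} gives (i).

By (i), $\Theta$ and $\psi'(w)\chi(\zeta)/m$ converge boundedly in measure to $\psi(p)\one_S$ and $\psi'(p)\one_S/\bar m$. Passing to the limit in \eqref{eq:DTheta} proves (iii).
\end{proof}

We have no uniform $L^\infty$ bound for $m_\eps$. The next lemma recovers one in the limit.

\begin{lem}\label{lem:max}
There is $K_1$ such that, a.e.\ in $Q$, we have $|p|\le K_1$ and almost surely $|w|\le K_1$. Moreover $\bar J,\bar\Gamma\in L^2(Q)$.
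\end{lem}

\begin{proof}
Let $\psi\in C^1(\R)$ vanish on $[-K_0,K_0]$, with $\psi'$ compactly supported. Then $\psi(w_\eps)$ is bounded in $L^\infty\cap L^2H^1$. Outside $S$, almost surely $m=0$ or $|w|<K_0$. There Proposition \ref{prop:product} gives $0=\psi(-\infty)\av{\one_{m=0}}\bar m$. So outside $S$ either $\bar m=0$ or almost surely $|w|<K_0$. In the second case $|p|\le K_0$ by Lemma \ref{lem:gap}(i).

In every case $\psi(w)=\psi(p)$ and $\psi'(w)/m=\psi'(p)/\bar m$ almost surely, with the quotients read as zero in a vacuum. It follows that
\begin{equation}\label{eq:tail}
\psi(p)\in L^2H^1,\qquad D\psi(p)=\psi'(p)\bar J/\bar m .
\end{equation}

Choose $M\ge M_0$ with $g_*(M)>K_0$ and $g_*(1/M)<-K_0$. Set $\beta(s)=(P_*(s)-P_*(M))_+$ for $s\ge0$ and $\beta(s)=s$ for $s<0$, and put $q=\beta(\bar m)$. Note that $\frac{d}{dk}P(\hat m(k))=\hat m(k)$. Letting $\psi'$ increase to $\hat m(k)\one_{k>g(M)}$ in \eqref{eq:tail}, we get $Dq=\bar J\one_{\bar m>M}$. Thus
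\begin{equation}\label{eq:aux}
\partial_t\bar m=\Delta\beta(\bar m)+\dv J_0,\qquad J_0=\bar J\one_{\bar m\le M},
\end{equation}
and $J_0\in L^2(Q)$ by \eqref{eq:limglob}. With a superscript $\sigma$ denoting mollification in space,
\[
\frac12\frac{d}{dt}\|\bar m^\sigma-1\|_{\dot H^{-1}}^2+\int q^\sigma\bar m^\sigma\le\int q+\|J_0\|_{L^2}\|\bar m^\sigma-1\|_{\dot H^{-1}} .
\]
The lemmas of Gronwall and Fatou give $q\bar m\in L^1(Q)$, so $\bar m\in L^2(Q)$. Proposition \ref{prop:stefan} applied to \eqref{eq:aux} now gives $q\in L^2H^1$. Hence $\bar J\in L^2(Q)$.

Next take $\psi$ in \eqref{eq:tail} non-decreasing and vanishing exactly on $[g(1/M),g(M)]$. Then $\Psi(s)=\int_1^s\psi\circ g_*$ is convex and vanishes exactly on $[1/M,M]$. Extend $\bar m$ by $m_0$ and $\bar J$ by zero to negative times. By convexity,
\[
\int\Psi(\bar m(t))-\int\Psi(\bar m(t-h))\le-\int_{t-h}^t\int D\psi(p(t))\cdot\bar J(s)\,dx\,ds .
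\]
Integrate over $t\in(0,t_1)$, divide by $h$ and let $h\to0$. By \eqref{eq:tail}, $\int\Psi(\bar m(t_1))\le0$ for a.e.\ $t_1$. So $1/M\le\bar m\le M$, and the bounds on $p$ and $w$ follow.

Since the Young measure is now carried by a compact part of $\mathcal P$, the functions $|w_\eps|$ and $N_\eps$ are uniformly bounded outside sets whose measure tends to zero. Off these sets $\Gamma_\eps$ is bounded in $L^2$, and on them it tends to zero in $L^1$ by \eqref{eq:Lr}. Hence $\bar\Gamma\in L^2(Q)$.
\end{proof}

Recall that $p\ne0$ on $S$. By Lemma \ref{lem:max} and bounded pointwise approximation of $\psi'$, Lemma \ref{lem:struct}(iii) extends to every continuous, piecewise $C^1$ function $\psi$ with $\psi(0)=0$.

\subsection{The energy of the pure phases}

It remains to exclude metastable states and microstructure outside $S$. We show that the energy held in $S$ decreases no faster than it is dissipated in $S$. This leaves no energy for the complement.

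\begin{prop}\label{prop:key}
For a.e.\ $t\in(0,T)$,
\begin{equation}\label{eq:key}
\int(\Phi_*(\bar m)\one_S)(t)+\int_0^t\!\!\int\one_S\frac{|\bar J|^2}{\bar m}\ge E_0 .
\end{equation}
\end{prop}

\begin{proof}
Fix $\delta\in(0,K_1)$, on which constants may now depend. Put $\psi_\delta(k)=\operatorname{sign}(k)(|k|-\delta)_+$ and let $\Phi_\delta(s)=\int_a^s\psi_\delta\circ g_*$, a non-negative convex function. Define
\[
\theta=\psi_\delta(p)\one_S,\qquad\vartheta=\av{(|w|-\delta/2)_+}\one_{Q\setminus S},\qquad\mathcal N=\{|p|>\delta\}\setminus S .
\]

\emph{Step 1: two functions with disjoint supports.} The functions $\theta$, $|\theta|$ and $p|\theta|$ belong to $L^\infty\cap L^2H^1$ by \eqref{eq:grad}. So does $\vartheta$. Indeed, it is the weak limit of $(\min(|w_\eps|,K_1)-\delta/2)_+$, minus the function $(|p|-\delta/2)_+\one_S$. Clearly $\theta\vartheta=0$.

We claim that $\vartheta\ge c>0$ on $\mathcal N$. At a point of $\mathcal N$ with $p>\delta$, Lemma \ref{lem:gap}(i) gives
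\[
\hat m(\delta)<\bar m\le\av{\hat m(\max(w,\delta/2))}\le\hat m(\delta/2)+C\vartheta .
\]
The case $p<-\delta$ is symmetric.

\emph{Step 2: a pure phase does not turn into another pattern.} Let a superscript $h$ denote evaluation at time $t+h$, and set $\varphi=|\theta|\,\vartheta^h$. We claim that for $t_1<T$,
\begin{equation}\label{eq:switch}
\frac1h\int_0^{t_1}\!\!\int\varphi\to0\quad\text{as }h\downarrow0 .
\end{equation}
Where $\varphi>0$ we have $(t,x)\in S$, $\delta\le|p|\le K_1$ and $(t+h,x)\notin S$. At such points, Lemma \ref{lem:struct}(i)--(ii) with $k=p(t,x)$ gives
\[
\bar e^h-\bar e-p\,(\bar m^h-\bar m)=\mathcal X_k(t+h,x)\ge c .
\]
For a.e.\ $t$ we may test \eqref{eq:limloc} on $(t,t+h)$ with the $H^1$ functions $\varphi(t)\ge0$ and $(p\varphi)(t)$, because the fluxes lie in $L^2$. This gives
\[
c\int\varphi(t)\le\int_t^{t+h}\!\!\int\big(\bar J(s)\cdot D(p\varphi)(t)-\bar\Gamma(s)\cdot D\varphi(t)\big)dx\,ds .
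\]
So the left-hand side of \eqref{eq:switch} is at most $C(\|D\varphi\|_{L^2}+\|D(p\varphi)\|_{L^2})$, with norms taken over $(0,t_1)\times\T^d$. As $h\to0$, we have $\vartheta^h\to\vartheta$ in $L^2(0,t_1;H^1)$ with a uniform $L^\infty$ bound. Therefore $\varphi\to|\theta|\vartheta=0$ and $p\varphi\to p|\theta|\vartheta=0$ in the same space. This proves \eqref{eq:switch}.

\emph{Step 3: a one-sided chain rule.} Almost everywhere,
\begin{equation}\label{eq:chain}
(\Phi_\delta(\bar m)\one_S)^h-\Phi_\delta(\bar m)\one_S\ge\theta\,(\bar m^h-\bar m)-C\varphi .
\end{equation}
There are three cases to check. If $\theta=0$, then $\Phi_\delta(\bar m)\one_S=0$ and the inequality is clear. If $\theta\ne0$ and $(t+h,x)\notin\mathcal N$, the first term equals $\Phi_\delta(\bar m^h)$ and we use convexity. In the remaining case $\varphi\ge c|\theta|$ by Step 1, while $\Phi_\delta(\bar m)$ and $|\theta(\bar m^h-\bar m)|$ are at most $C|\theta|$.

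Write $\mathcal E(t)=\int(\Phi_\delta(\bar m)\one_S)(t)$. We need its behaviour as $t\to0$, outside a null set of times. By \eqref{eq:limglob} and weak lower semicontinuity, $\int(\bar e-\Phi_*(\bar m))(t)\to0$. This integrand is non-negative, and on $\mathcal N$ it equals $\mathcal X_p\ge c$. So the measure of the time slice of $\mathcal N$ tends to zero. Lower semicontinuity then gives $\liminf_{t\to0}\mathcal E(t)\ge\int\Phi_\delta(m_0)$.

Now integrate \eqref{eq:chain} over $(0,t_1)\times\T^d$, divide by $h$ and let $h\to0$. By \eqref{eq:limloc}, \eqref{eq:switch} and \eqref{eq:grad}, for a.e.\ $t_1$,
\[
\mathcal E(t_1)-\int\Phi_\delta(m_0)\ge-\int_0^{t_1}\!\!\int D\theta\cdot\bar J\ge-\int_0^{t_1}\!\!\int\one_S\frac{|\bar J|^2}{\bar m}.
\]
Letting $\delta\to0$ along a sequence gives \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On $S$ we have $\bar e=\Phi_*(\bar m)$. Subtracting \eqref{eq:key} from \eqref{eq:limglob} therefore shows that $\bar e=0$ and $\bar J=0$ a.e.\ outside $S$. There the Young measure is carried by $m\in\{a,b\}$. Hence $S=\{\bar m\notin[a,b]\}$ up to a null set.

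Take $\psi(k)=P(\hat m(k))$ in \eqref{eq:grad}, with $\psi(0)=0$. We get $DP_*(\bar m)=\bar J\one_S=\bar J$, so $\bar m$ is a bounded weak solution of \eqref{eq:Stefan}. It is unique by Proposition \ref{prop:stefan}, so the whole family converges. The $L^1$ statements follow from \eqref{eq:Lr} and the form of the Young measure, since on $S$ almost surely $m=\bar m$ and $u=p-\log\bar m=f(\bar m)$.
\end{proof}

\section{Applications to clustering and segregation}

We now turn to data that are not phase-separated. In two examples we show that the game can carry out the separation itself.

\subsection{Equilibria that minimise the potential}

Let $\tau,\nu\in(0,1]$. Consider one or two populations with bounded initial probability densities $m_i^0$ and costs $f_i=\partial F/\partial m_i$. For one population we take $F(s)=\int_0^sf$ with $f$ as in \textbf{A}. For two we take the costs of \cite{LW}, which come from
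\begin{equation}\label{eq:F}
F(m)=\tfrac12m_1^2+\tfrac12m_2^2+\lambda m_1m_2=\tfrac12\rho^2+(\lambda-1)m_1m_2,\qquad\rho=m_1+m_2,
\end{equation}
with $\lambda>1$. The potential of the game is
\[
\mathcal J=\int_0^\infty e^{-t/\tau}\int\Big(\frac12\sum_im_i|\alpha_i|^2+\frac1\tau F(m)\Big)dx\,dt .
\]
It is defined on weak solutions of $\partial_tm_i=\nu\Delta m_i-\dv(m_i\alpha_i)$ with $m_i(0)=m_i^0$.

The kinetic term is convex in $(m_i,m_i\alpha_i)$. Moving a minimiser along a segment therefore shows that each $(m_i,\alpha_i)$ is optimal, among flows of finite potential, for the frozen cost $f_i(m)$. In this usual variational sense minimisers are equilibria. Define $v_i=\alpha_i-\nu D\log m_i$, so that $\partial_tm_i+\dv(m_iv_i)=0$, and put
\begin{gather*}
\K=\sum_i\int m_i|v_i|^2,\qquad H=\sum_i\int m_i\log m_i\ge0,\qquad\mathcal I=\sum_i\int\frac{|Dm_i|^2}{m_i},\\
E=\int F(m)+\nu H+\frac{\tau\nu^2}{2}\mathcal I,\qquad V=E-\frac\tau2\K .
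\end{gather*}

\begin{lem}\label{lem:min}
Minimisers exist. Each of them satisfies $V'=-\K$, $V(0)=\min\mathcal J+\nu H(0)$ and $V\ge\inf_t\int F(m(t))$. In the case \eqref{eq:F}, let $\bar v(t,x)$ be a smooth vector field and $\mathcal M=\sum_i\int m_iv_i\cdot\bar v$. Then on bounded time intervals
\begin{equation}\label{eq:mom}
\Big|\mathcal M-\tau\mathcal M'-\int F(m)\dv\bar v\Big|\le C(\nu+\tau+\tau\K+\tau\nu^2\mathcal I),
\end{equation}
where $C$ depends only on $\bar v$ and the interval.
\end{lem}

\begin{proof}
For a flow of finite potential we have the entropy identity
\[
\sum_i\int m_i|\alpha_i|^2=\K+2\nu H'+\nu^2\mathcal I .
\]
It holds classically after convolving the densities and fluxes with the heat kernel. The time integrals of the three quadratic terms, and $H$ itself, converge as the convolution is removed, by Jensen's inequality and lower semicontinuity. Integrating by parts in time gives
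\begin{equation}\label{eq:WED}
\mathcal J+\nu H(0)=\int_0^\infty e^{-t/\tau}\Big(\frac\K2+\frac E\tau\Big)dt .
\end{equation}
There is no boundary term at infinity because $e^{-t/\tau}H$ is integrable. Conversely, any solution $(m,v)$ of the continuity equations with these initial data and finite right-hand side gives an admissible flow.

Along a minimising sequence, $\mathcal I$ and $\K$ are locally bounded in $L^1$. By the Aubin--Lions lemma the densities converge in $L^1_{loc}$ along a subsequence. Since $F\ge-C\sum_im_i$, Fatou's lemma and convexity of the kinetic term give a minimiser.

Following \cite{RSSS}, we reparametrise time by $t\mapsto t+s\eta(t)$ with $\eta\in C_c^\infty(0,\infty)$. Differentiating \eqref{eq:WED} at $s=0$ gives
\[
(e^{-t/\tau}V)'=-e^{-t/\tau}(\K/2+E/\tau).
\]
This says that $V'=-\K$. Since $e^{-t/\tau}V$ is integrable, it also gives
\[
V(t)=\int_t^\infty e^{-(s-t)/\tau}(\K/2+E/\tau)\,ds,
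\]
and the other two claims about $V$ follow.

Finally, push both densities forward by $x\mapsto x+s\tau e^{t/\tau}\chi(t,x)$, where $\chi$ is smooth and compactly supported in time. Since \eqref{eq:F} is homogeneous of degree two, differentiating \eqref{eq:WED} at $s=0$ gives
\begin{multline*}
\iint\sum_im_iv_i\cdot(\chi+\tau\partial_t\chi+\tau D\chi\,v_i)\\
=\iint(F+\nu\rho)\dv\chi+\tau\nu^2\iint\Big(\sum_i\frac{Dm_i\cdot D\chi\,Dm_i}{m_i}-\rho\,\Delta\dv\chi\Big).
\end{multline*}
The choice $\chi=\eta(t)\bar v$ proves \eqref{eq:mom}.
\end{proof}

\subsection{Self-fulfilling clusters}

One might expect Theorem \ref{thm:main} to have an analogue, with strong convergence to the BRS, whenever \eqref{eq:BRS} is parabolic on the range of the data. The next result rules this out.

\begin{prop}\label{prop:cluster}
There is a cost $f$ satisfying \textbf{A} and \textbf{B}, and constant on $[0,2]$, with the following property. For $\eps=1/n$, $n\in\mathbb N$, there are equilibria with $m_0^\eps\equiv1$ such that
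\[
\liminf_{\eps\to0}\int_0^T\!\!\int(m_\eps-2)_+>0\quad\text{for every }T>0 .
\]
\end{prop}

\begin{proof}
Take $f=\kappa f_0$, where $f_0(0)=0$ and $-sf_0'(s)$ is a smooth bump on $[2,3]$ that strictly increases and then strictly decreases. For large $\kappa$ the function $g$ increases, decreases and increases again, so \textbf{B} holds. Moreover $-C\kappa(s-2)_+\le F(s)\le0$.

Let $\tau=\nu=1$ and $m^0\equiv1$. Consider a fixed smooth positive flow that reaches a density exceeding $3$ somewhere and then stays there. It has $\mathcal J\le C-c\kappa$. We fix $\kappa$ so large that $\min\mathcal J<0$.

Let $(m,\alpha)$ be a minimiser, and let $u$ be the bounded solution of \eqref{eq:HJB} with $\eps=1$ and right-hand side $f(m)$. Every flow $(\tilde m,\tilde\alpha)$ of finite potential has $\tilde m\in L^{1+2/d}_{loc}$, so its equation can be tested with $e^{-t}u$. Its cost for the frozen $f(m)$ is then
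\[
\int u(0)+\frac12\iint e^{-t}\tilde m|\tilde\alpha+Du|^2 .
\]
Hence $\alpha=-Du$, and by parabolic regularity $(u,m)$ is an equilibrium.

By Lemma \ref{lem:min}, $\int F(m(t))\le\min\mathcal J+\K(t)/2$ with $\K\in L^1(0,\infty)$. So the long-time averages of $\int(m-2)_+$ have a positive lower limit. The pairs $(u,m)(n^2t,nx)$ are the required equilibria.
\end{proof}

\subsection{Congestion and aversion between two crowds}

For the costs \eqref{eq:F} and no terminal cost, the BRS proposed in \cite{Ba} is
\begin{equation}\label{eq:BRS2}
\partial_tm_i=\nu\Delta m_i+\dv\big(m_iD(m_i+\lambda m_j)\big),\qquad\{i,j\}=\{1,2\}.
\end{equation}
Its diffusion matrix has a negative eigenvalue wherever $\lambda^2m_1m_2>(\nu+m_1)(\nu+m_2)$. For $\lambda>1$, every mixed state satisfies this when the noise is small enough.

\begin{thm}\label{thm:crowd}
Let $\lambda>1$, and let $m_1^0,m_2^0$ be probability densities whose sum $\rho_0$ is smooth and positive. Let $\bar\rho$ be the smooth solution of $\partial_t\bar\rho=\dv(\bar\rho D\bar\rho)$ with $\bar\rho(0)=\rho_0$. Let $\bar m_i$ solve
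\[
\partial_t\bar m_i=\dv(\bar m_iD\bar\rho),\qquad\bar m_i(0)=m_i^0,
\]
so that $(\bar m_1,\bar m_2)$ solves \eqref{eq:BRS2} with $\lambda=1$ and $\nu=0$. For every $T$ there is $C$ such that, for all $\tau,\nu\in(0,1]$, every minimiser of $\mathcal J$ satisfies
\[
\sup_{t\le T}\sum_i\mathbf d_1(m_i(t),\bar m_i(t))^2+\int_0^T\!\!\int\big(|\rho-\bar\rho|^2+m_1m_2\big)\le C\big(\nu^{2/5}+\tau^{1/2}\big).
\]
\end{thm}

\begin{rmk}
The groups become disjoint on a fine scale, although their weak limits may overlap. If $m_1^0=m_2^0$, then \eqref{eq:BRS2} has a smooth symmetric solution, whose total density solves $\partial_t\rho=\nu\Delta\rho+\frac{1+\lambda}{2}\dv(\rho D\rho)$. In the small noise limit this crowd spreads faster than the minimising equilibria by the factor $(1+\lambda)/2$.
\end{rmk}

\begin{proof}
\emph{Step 1: sorting is cheap.} We show that
\begin{equation}\label{eq:sort}
\min\mathcal J\le\frac12\int\rho_0^2+C\eta,\qquad\eta=\nu^{2/5}.
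\end{equation}
Divide $\T^d$ into cubes of side $\ell\in[\frac12\eta\sqrt\tau,\eta\sqrt\tau]$. Cut each cube $A$ into two slabs $A_1,A_2$ with volumes proportional to $\int_Am_1^0$ and $\int_Am_2^0$. On $A$, let $\tilde m_i$ be $\one_{A_i}$ times the average of $\rho_0$ over $A$. Then $\tilde m_i$ has the same mass in $A$ as $m_i^0$, and its total variation on $\T^d$ is at most $C/\ell$. By Jensen's inequality, $\int F(\tilde m)\le\frac12\int\rho_0^2$.

An agent of group $i$ starting in $A$ picks an independent uniform target in $A_i$. Let $Z_t$ move from the starting point to the target at constant speed in time $\eta\tau$, and then stay there. Given the cube, $Z_t$ is a convex combination of two independent points, and one of the weights is at least $\frac12$. So the density of $Z_t$ is at most $2^d\|\rho_0\|_\infty$.

The agent follows $X_t=Z_t+O_t$, where
\[
dO=-\mu O\,dt+\sqrt{2\nu}\,dB,\qquad O_0=0,\qquad\mu=\frac{\eta}{\nu\tau}.
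\]
Its control is $\dot Z-\mu O$, and $\E|O_t|^2\le d\nu/\mu$. The discounted control cost is therefore at most $d\ell^2/(\eta\tau)+d\mu\nu\tau\le2d\eta$. Conditioning the control on $X_t$ gives an admissible flow with the same densities and no larger cost.

These densities are uniformly bounded, so the times $t<\eta\tau$ contribute at most $C\eta$ to the term in $F$. At later times their $L^1$ distance from $\tilde m_i$ is at most
\[
C\,\E|O_t|/\ell\le C\nu\eta^{-3/2}=C\eta .
\]
This proves \eqref{eq:sort}. By Lemma \ref{lem:min}, $V(0)\le\frac12\int\rho_0^2+C\eta$ and $\int_0^\infty\K\le C$.

\emph{Step 2: relative energy.} We adapt the method of \cite{LT}, and may assume $T\ge1$. Put $\bar v=-D\bar\rho$, let $\mathcal M$ be as in Lemma \ref{lem:min}, and define
\[
\tilde\K=\sum_i\int m_i|v_i-\bar v|^2,\qquad\mathcal R=V-\int\Big(\rho\bar\rho-\frac12\bar\rho^2\Big),\qquad\mathcal Z=\mathcal R+\tau\mathcal M .
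\]
The quantity we wish to bound is
\[
\mathcal Y=\mathcal R+\frac\tau2\K=\int\Big(\frac12|\rho-\bar\rho|^2+(\lambda-1)m_1m_2\Big)+\nu H+\frac{\tau\nu^2}{2}\mathcal I\ge0 .
\]
We use $V'=-\K$, the continuity equations and $\partial_t\bar\rho=|\bar v|^2-\bar\rho\dv\bar v$ to find
\[
\mathcal R'=-\tilde\K-\mathcal M+\int\Big(\rho\bar\rho-\frac12\bar\rho^2\Big)\dv\bar v .
\]
Combining this with \eqref{eq:mom} and $|\mathcal M|\le C\sqrt\K$ gives
\begin{equation}\label{eq:gron}
\mathcal Z'+\tilde\K\le C\mathcal Y+r,\qquad|\mathcal Y-\mathcal Z|\le r,
\end{equation}
where $r=C(\nu+\tau+\tau\K)$ has integral at most $C(\nu+\tau)$ over $(0,T+1)$.

Set $\omega=\nu^{2/5}+\tau^{1/2}$. Since $\int_0^\tau\sqrt\K\le C\sqrt\tau$, there is $t_0\in(0,\tau)$ with $\tau|\mathcal M(t_0)|\le C\sqrt\tau$. For the same reason, $\int(\rho\bar\rho-\frac12\bar\rho^2)$ changes by at most $C\sqrt\tau$ on $(0,t_0)$. As $V$ is non-increasing, Step 1 gives $\mathcal Z(t_0)\le C\omega$.

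By \eqref{eq:gron} and Gronwall's lemma, $\mathcal Z\le C\omega$ on $(t_0,T+1)$. On $(0,t_0)$ we have $\mathcal Y\le C+\tau\K$. Hence $\int_0^{T+1}\mathcal Y\le C\omega$. Next integrate \eqref{eq:gron} from $t_0$ to $t$, average over $t\in(T,T+1)$ and use $\mathcal Z\ge-r$. This gives $\int_{t_0}^T\tilde\K\le C\omega$, and so $\int_0^T\tilde\K^{1/2}\le C\sqrt\omega$.

Finally, test the continuity equation for $m_i$ with Lipschitz functions transported by the smooth field $\bar v$. This yields $\mathbf d_1(m_i(t),\bar m_i(t))\le C\int_0^T\tilde\K^{1/2}$ for $t\le T$, which completes the proof.
\end{proof}

\section{Conclusion and future perspectives}

In both settings studied here, short-sighted agents follow the BRS of a convexified energy. For one population with fixed noise and phase-separated data, this holds for all equilibria and gives a Stefan problem. For two averse crowds with vanishing noise, it holds for minimising equilibria and arbitrary mixtures. The convex envelope of \eqref{eq:F} on the positive quadrant is $\frac12\rho^2$, which explains why aversion beyond $\lambda=1$ leaves no macroscopic trace.

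Several questions remain. We have not identified the limit at fixed noise for general data with values in $(a,b)$, and Proposition \ref{prop:cluster} suggests that it may depend on the equilibrium. Theorem \ref{thm:main} gives no rate, and its proof uses the boundedness of $f$ throughout. We have not treated costs that depend on position, such as different destinations for the two crowds, or windows of fixed length. Finally, the Fisher information in \eqref{eq:WED} suggests that foresight and noise together create a surface tension of order $\nu\sqrt\tau$. It would be interesting to derive the resulting motion of the interfaces on longer time scales.

\appendix
\section*{Appendix}

\section{Three standard facts}

\begin{prop}\label{prop:exist}
Under \textbf{A}, an equilibrium exists for every $\eps>0$ and every bounded initial probability density.
\end{prop}

\begin{proof}
Let $h$ be measurable with $|h|\le L$. Equation \eqref{eq:HJB} with right-hand side $h$ has a bounded solution, obtained as a limit of finite-horizon solutions using the estimates of Lemma \ref{lem:u}. It is unique by comparison. Solve \eqref{eq:FP} with this bounded drift. By parabolic compactness, $h\mapsto f(m)$ is a continuous and compact map of $\{|h|\le L\}\subset L^2(e^{-t}dt\,dx)$ into itself. Schauder's theorem gives a fixed point. Parabolic regularity and Harnack's inequality give smoothness and positivity for $t>0$.
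\end{proof}

\begin{prop}\label{prop:product}
Let $\Theta_\eps\rightharpoonup\bar\Theta$ be bounded in $L^\infty(Q)\cap L^2H^1$, and let $q_\eps\rightharpoonup\bar q$ in $L^r(Q)$ with $r>1$. Suppose that $\partial_tq_\eps$ is a sum of spatial derivatives, of order at most two, of functions bounded in $L^1(Q)$. Then $\Theta_\eps q_\eps\rightharpoonup\bar\Theta\bar q$.
\end{prop}

\begin{proof}
Let $\varphi$ be a test function, and let a superscript $\sigma$ denote mollification in space by an even kernel. As $\sigma\to0$, $\Theta_\eps^\sigma-\Theta_\eps$ tends to zero in $L^{r/(r-1)}$, uniformly in $\eps$. So it is enough to pass to the limit in $\iint\Theta_\eps(\varphi q_\eps)^\sigma$ for fixed $\sigma$. The family $(\varphi q_\eps)^\sigma$ is bounded in $W^{1,1}(Q)$, so it converges strongly in $L^1$.
\end{proof}

\begin{prop}\label{prop:stefan}
Let $\beta:\R\to\R$ be continuous and non-decreasing, with $c|s|-C\le|\beta(s)|\le C(1+|s|)$. For $n_0\in L^2(\T^d)$ and $J_0\in L^2(Q)$, the problem
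\[
\partial_tn=\Delta\beta(n)+\dv J_0,\qquad n(0)=n_0
\]
has exactly one distributional solution in $L^2(Q)$. It satisfies $\beta(n)\in L^2H^1$.
\end{prop}

\begin{proof}
Consider the convex functional $n\mapsto\int\int_0^n\beta$ on the functions of given mass, with the $\dot H^{-1}$ metric. Its subdifferential is $-\Delta\beta(n)$. The regularity theorem for subdifferential flows with square integrable forcing \cite[Th\'eor\`eme 3.6]{Br} gives a solution with $n\in L^\infty L^2$ and $\beta(n)\in L^2H^1$. For uniqueness, test the difference of the equations for two solutions $n,n'$ with $(-\Delta)^{-1}(n-n')$ and use the monotonicity of $\beta$.
\end{proof}

To apply this to \eqref{eq:Stefan}, extend $P_*$ to negative arguments with slope one.

\end{document}
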